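# Sample Complexity of Data-Driven Actuator Fault Estimation for Minimum-Phase FIR Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many fault-free samples are needed to estimate actuator faults when the plant is known to have no unstable transmission zeros. We consider finite impulse response (FIR) plants of length $p$ with fixed numbers of channels, white Gaussian measurement noise, a normalized leading Markov parameter, and gain at most $\kappa>1$. The criterion is the worst-case bias over unit-energy faults, at the minimal estimation delay. The bias level $\sqrt{1-\kappa^{-2}}$ can be reached without data. For any fixed smaller positive level and large $p$, the minimax number of samples under bounded input power is $\exp(\Theta(p^{1/3}))$ for scalar plants and $\exp(\Theta(p^{1/2}))$ for square multivariable plants. It is infinite for plants with more outputs than faults. The offline mixed-norm design of Wan, Keviczky, Verhaegen and Gustafsson needs $\exp(\Theta(p^{1/2}))$ samples for square plants of every size. Its exponent is therefore optimal for two or more faults. For one fault, the optimal exponent is attained by inverting the upper envelope of the minimum-phase models that fit the data.

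## 1 Introduction

Data-driven fault estimation replaces a plant model by a record of fault-free input/output (I/O) data. Dong and Verhaegen [2] built estimators from identified Markov parameters for plants with a stable inverse. Wan, Keviczky, Verhaegen and Gustafsson [1] related the bias to the plant zeros: with exact Markov parameters, their receding horizon estimator is asymptotically unbiased when the fault subsystem has no unstable transmission zeros. For identified parameters, they proposed a mixed-norm design that minimizes variance subject to bounds on the bias.

Later work falls into two groups. The first develops further estimators, either from Markov parameters [3, 4] or directly from noise-free trajectories [5]. In [5], stability of the zeros is again the exact condition for convergence. The second group studies the statistical limits of learning linear systems. Identification and control can require exponentially many samples for poorly excited or underactuated systems [6, 7], and local minimax bounds are available for LQG control [8]. For feedforward control, a first-order example in [9] shows that a zero near the unit circle calls for accurate identification.

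To our knowledge, neither group determines how many noisy samples turn the zero condition of [1] into a bias guarantee. It is also unknown whether another design could do substantially better than the mixed-norm one.

This paper answers both questions for actuator faults in normalized FIR plants of bounded gain. These plants are easy to identify, since least squares (LS) recovers their $p$ Markov parameters from polynomially many samples. Nevertheless, reducing the worst-case bias by a fixed amount below that of a constant filter takes superpolynomially many samples. The lower bounds allow nonlinear estimators, infinite horizons and adaptive experiments of bounded input power. Table 1 summarizes the results.

**Table 1.** Samples needed for a fixed bias level $0<\gamma<\sqrt{1-\kappa^{-2}}$ as $p\to\infty$, under Assumptions 1 and 2.

| Plant | Best estimator | Offline design of [1] |
|---|---|---|
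| One output, one fault | $\exp(\Theta(p^{1/3}))$ | $\exp(\Theta(p^{1/2}))$ |
| Square, two or more faults | $\exp(\Theta(p^{1/2}))$ | $\exp(\Theta(p^{1/2}))$ |
| More outputs than faults | $\infty$ | $\infty$ |

The scale $p^{1/2}$ is familiar from the study of zeros of bounded polynomials [10–12]. The scale $p^{1/3}$ comes from a different question: how close must two bounded polynomials without zeros in the disc be for their log-moduli to be close in $L^1$? Continuity estimates for spectral factorization take such closeness as a hypothesis [13]. Another extremal problem for polynomials gives the exponent $1/3$ in mean-based trace reconstruction [14, 15].

Section 2 formulates the problem, and Section 3 states the minimax result. Section 4 analyzes the mixed-norm design. Section 5 gives the estimator that improves on it for scalar plants. The proofs are in the appendices.

## 2 Preliminaries and problem formulation

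### 2.1 Notations

The variable $z$ denotes the unit delay, and a signal is identified with the series $\sum_k f(k)z^k$. An integral without limits is the mean over the unit circle, and $|A|$ is the normalized measure of a subset $A$ of the circle. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $\|G\|_\infty=\sup_{|z|=1}\|G(z)\|$ and $\|G\|_2^2=\int\operatorname{tr}GG^*$.

A real scalar polynomial $h$ is *admissible* if $h(0)=1$ and $h$ has no zeros in $|z|\le1$. In that case $\int\log|h|=0$.

The positive constants $c,C$ may change from line to line. They depend only on the numbers of channels and on the parameters $\kappa,\gamma$ introduced below.

### 2.2 Problem formulation

Consider a plant with $d$ actuators, all of which may be faulty, and $n_y\ge d$ outputs:
$$
y(k+1)=\sum_{i=0}^{p-1}H_i\big(u(k-i)+f(k-i)\big)+e(k+1). \tag{1}
$$
The noise $e$ is white Gaussian with zero mean and covariance $I$. Put $H(z)=\sum_iH_iz^i$ and fix $\kappa>1$.

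**Assumption 1.** The plant belongs to the set $\mathcal H_p$ of real matrix polynomials of degree less than $p$ with
$$
H(0)=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad \|H\|_\infty\le\kappa,\qquad \operatorname{rank}H(z)=d\quad\text{for }|z|\le1 .
$$

The rank condition says that all transmission zeros are stable. Model (1) is the special case of [1] with nilpotent state matrix, no process noise and relative degree one.

**Assumption 2.** The data $\mathcal D=\{u(k),y(k)\}_{k=1}^N$ come from a fault-free experiment started at rest. The input may be randomized and may depend causally on the data. It satisfies $\mathbb E\sum_k\|u(k)\|^2\le dN$ for every plant in $\mathcal H_p$.

The *white experiment* uses independent standard Gaussian inputs.

During online operation we take $u=0$ and estimate the fault at time $0$. As in [1], the estimation delay equals the relative degree. An estimator is thus any measurable function $\hat f(0)$ of $\mathcal D$ and the online outputs $y(1),y(0),\ldots$. The online noise is independent of $\mathcal D$. The *bias gain* is
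$$
\beta=\sup_{\sum_{k\le0}\|f(k)\|^2\le1}\big\|\mathbb E[\hat f(0)\mid\mathcal D]-f(0)\big\|,
$$
with $\beta=\infty$ if an expectation fails to exist.

A linear filter $\hat f(0)=\sum_{i\ge0}G_iy(1-i)$ has variance $\|G\|_2^2$ and satisfies
$$
\beta^2=\Big\|\int(GH-I)(GH-I)^*\Big\|\le\|GH-I\|_2^2 . \tag{2}
$$
In this case $\beta$ is the 2-norm of the fault-to-error map called $\mathcal T_f$ in [1]. A nonzero online input is handled by subtracting $u(0)$ from the filter output. The bias is then at most $\beta\|u+f\|_2$.

Let $N^*(p,\gamma)$ be the least $N$ for which some experiment and some estimator satisfy
$$
\Pr(\beta\le\gamma)\ge2/3\qquad\text{for every }H\in\mathcal H_p .
$$
Our goal is to determine its growth in $p$.

### 2.3 Identification of predictor Markov parameters

Following [1], regress $y(k)$ on $u(k-p),\ldots,u(k)$ and $y(k-p),\ldots,y(k-1)$. We use the times $2p<k\le N$ and collect the regressors as the columns of $\mathbf Z$. The LS estimates are denoted by $\hat H_i^u$ and $\hat H_i^y$. The true values are $H_i^u=H_{i-1}$ for $1\le i\le p$, and zero for all other parameters.

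**Lemma 1.** *Use the white experiment with $N\ge p^7$. With probability tending to one as $p\to\infty$, uniformly in $N$ and $H\in\mathcal H_p$,*
$$
cNI\le\mathbf Z\mathbf Z^{\mathrm T}\le CNI,\qquad
\sum_i\big(\|\hat H_i^u-H_i^u\|+\|\hat H_i^y\|\big)<N^{-1/4}. \tag{3}
$$

The proof is given in Appendix A.

## 3 Sample complexity of data-driven fault estimation

The constant filter $G=\kappa^{-2}[\,I_d\ \ 0\,]$ uses no data. It satisfies $\int GH=\kappa^{-2}I$ and $\|GH\|_\infty\le\kappa^{-1}$. By (2), its bias gain is at most
$$
\gamma_0=\sqrt{1-\kappa^{-2}}
$$
on all of $\mathcal H_p$. Hence $N^*(p,\gamma)=0$ for $\gamma\ge\gamma_0$. The next theorem covers every smaller positive level.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $0<\gamma<\gamma_0$. For all sufficiently large $p$:*

*(i) If $n_y=d=1$, then $\exp(cp^{1/3})\le N^*(p,\gamma)\le\exp(Cp^{1/3})$.*

*(ii) If $n_y=d\ge2$, then $\exp(cp^{1/2})\le N^*(p,\gamma)\le\exp(Cp^{1/2})$.*

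*(iii) If $n_y>d$, then $N^*(p,\gamma)=\infty$. This remains true if the plant is known to have no transmission zeros.*

*The upper bounds are attained by linear finite-horizon estimators designed offline from the white experiment.*

The lower bounds are proved in Appendices B and C. The upper bounds follow from Lemma 1 and Theorems 2 and 3 below.

The exponents can be understood as follows. An admissible polynomial of bounded gain and degree $O(\Delta^2)$ can be as small as $e^{-\Delta}$ on a band of width proportional to $1/\Delta$. Changes inside this notch cannot be detected with $e^{o(\Delta)}$ samples. With two faults, an undetectably small cross-coupling already makes the first fault ambiguous. It leaves $\det H$ unchanged, so knowledge of the zeros does not help. This gives $p\asymp\Delta^2$.

With one fault, both competing plants must be admissible polynomials. Their log-moduli must then oscillate against each other inside the notch, and this costs degree $\Delta^3$.

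**Remark 1.** Absence of transmission zeros is the most favorable case in [1], where an exact model gives zero bias at a finite horizon. Part (iii) shows that this condition gives no uniform guarantee from data. It does not say that adding a sensor to a given plant is harmful. A tall plant can satisfy the rank condition through a sensor that is arbitrarily weak.

## 4 Sample complexity of the mixed-norm design

We first write the offline design of [1, Section 5] for a square plant (1). For a horizon $L$, stack $y(2-L),\ldots,y(1)$ into $\mathbf y$ and $f(2-L-p),\ldots,f(0)$ into $\mathbf f$. Let $\mathcal I\mathbf f=f(0)$.

Then $\mathbb E\mathbf y=\Upsilon\mathbf f$, where the block of $\Upsilon$ at output time $j$ and fault time $j'$ is $H^u_{j-j'}$. Up to ordering and zero columns, the columns preceding the window form the Hankel matrix that represents the initial state in [1]. Form $\hat\Upsilon$ from the $\hat H^u_i$, and the block-Toeplitz matrix $\hat T^y$ from the $\hat H^y_i$. The estimate is
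$$
\hat f(0)=\mathcal G(I-\hat T^y)\mathbf y . \tag{4}
$$

Let $M_i^u,M_i^y$ be the column blocks of $\mathbf Z^{\mathrm T}(\mathbf Z\mathbf Z^{\mathrm T})^{-1}$ that correspond to $H_i^u,H_i^y$. Estimates and blocks with indices outside the regression are zero. The symmetric $L\times L$ uncertainty weights of [1] are defined by
$$
x^{\mathrm T}P_\Upsilon x=\sum_{j'}\Big\|\sum_jx_jM^u_{j-j'}\Big\|_F^2,\qquad
x^{\mathrm T}P_zx=\sum_{j'}\Big\|\sum_jx_j[M^y_{j-j'}\ \ M^u_{j-j'}]\Big\|_F^2 .
$$
Here $j'$ runs over the times in $\mathbf f$ and in $\mathbf y$, respectively. The design minimizes $\|\mathcal G\|_F^2$ subject to
$$
(\mathcal G\hat\Upsilon-\mathcal I)(\mathcal G\hat\Upsilon-\mathcal I)^{\mathrm T}+\mathcal G(P_\Upsilon\otimes I)\mathcal G^{\mathrm T}\le\gamma_f^2I, \tag{5}
$$
$$
\mathcal G(P_z\otimes I)\mathcal G^{\mathrm T}\le\gamma_z^2I. \tag{6}
$$
Only $\gamma_f<1$ is of interest, since otherwise the solution is $\mathcal G=0$.

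**Theorem 2.** *Let $n_y=d\ge1$ and $0<\gamma<\gamma_0$. For sufficiently large $p$, the following statements hold whenever (3) holds.*

*(i) Let $N\ge\exp(Cp^{1/2})$ and $\gamma_f=\gamma_z=\gamma/2$. There is a horizon $L_0$, independent of the plant and the data, such that for every $H\in\mathcal H_p$ and $L\ge L_0$ the design is feasible and its solution has $\beta\le\gamma$.*

*(ii) There is a plant in $\mathcal H_p$ with the following property. If $p^7\le N\le\exp(cp^{1/2})$, then for every horizon and every $\mathcal G$ satisfying (5) with $\gamma_f\le1$, the filter (4) has $\beta>\gamma$.*

The proof is given in Appendix E. The range $N<p^7$ is covered by Theorem 1.

Part (ii) shows that no choice of horizon or tuning changes the exponent. The online design of [1, Section 6] also imposes (5), so part (ii) applies to each matrix that it can select.

## 5 Data-driven fault estimation by envelope inversion

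Constraint (5) guards against identification errors in all directions, including those that make the zeros unstable. For a scalar plant, excluding such directions lowers the exponent.

**Algorithm 1** (envelope inversion, $n_y=d=1$).

1. Run the white experiment and form $\hat H(z)=\sum_{i=0}^{p-1}\hat H^u_{i+1}z^i$.
2. Let $\mathcal C=\{g\in\mathcal H_p:\|g-\hat H\|_\infty<N^{-1/4}\}$. If $\mathcal C$ is empty, return $G=0$.
3. Let $W$ be the outer (minimum-phase) function with $W(0)>0$ and $|W|=\sup_{g\in\mathcal C}|g|$ on the unit circle.
4. Return the shortest truncation $G$ of the power series of $1/(W(0)W)$ whose error in $\|\cdot\|_2$ is at most $1/N$.

**Theorem 3.** *Let $n_y=d=1$ and $H\in\mathcal H_p$. Let $p$ be sufficiently large and $N\ge\exp(10p^{1/3})$. Whenever (3) holds, Algorithm 1 gives*
$$
\beta^2\le C\,\frac{p^{1/3}}{\log N},
$$
*where $C$ depends only on $\kappa$.*

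The proof is given in Appendix F. We make no claim about the cost of computing the envelope.

**Remark 2.** These results concern bias, and the hardest plants are ill-conditioned. On the plant of Theorem 2(ii), every linear filter with $\beta\le\gamma$ has variance at least $\exp(cp^{1/2})$, even if the model is known exactly (Appendix E). The improvement in Theorem 3 therefore matters only for faults that are very large relative to the online noise.

## 6 Conclusions

For normalized FIR plants of bounded gain, we have determined the order of the logarithm of the sample size needed for any fixed nontrivial bias level in actuator fault estimation. The exponent $1/2$ of the mixed-norm design cannot be improved for square multivariable plants. For scalar plants it can be lowered to $1/3$, and no further. For tall plants, the zero condition alone gives no finite sample bound. Sensor faults and longer estimation delays are not covered by these results.

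## Appendix A. Proof of Lemma 1

The map from $(u,e)$ to $(u,y)$ and its inverse have gain at most $1+\kappa$. Each column of $\mathbf Z$ therefore has covariance between $(1+\kappa)^{-2}I$ and $(1+\kappa)^2I$. Columns more than $2p$ apart are independent, so each of the $O(p^2)$ entries of $\mathbf Z\mathbf Z^{\mathrm T}$ has variance $O(pN)$. By Markov's inequality, the first part of (3) fails with probability $O(p^3/N)$.

Let $\mathbf E$ collect the regression noises $e(k)$. Each $e(k)$ is independent of the earlier noises and of the regressors up to time $k$. Hence $\mathbb E\|\mathbf E\mathbf Z^{\mathrm T}\|_F^2=O(pN)$, and $\|\mathbf E\mathbf Z^{\mathrm T}\|_F\le p\sqrt N$ except with probability $O(1/p)$.

The LS error is $\mathbf E\mathbf Z^{\mathrm T}(\mathbf Z\mathbf Z^{\mathrm T})^{-1}$. On the two events above, the norms of its blocks sum to $O(p^{3/2}N^{-1/2})=O(N^{-2/7})$. ∎

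## Appendix B. Lemmas for Theorem 1

The first lemma is Le Cam's two-point argument [16].

**Lemma 2.** *Let $H^\pm\in\mathcal H_p$ satisfy $\|H^+-H^-\|_\infty\le2\epsilon$. Let $f^\pm$ be faults supported on $k\le0$, with energy at most one, whose first components satisfy $\pm f_1^\pm(0)>\gamma$. If $H^+f^+-H^-f^-$ contains only positive powers of $z$, then $N^*(p,\gamma)\ge1/(9d\epsilon^2)$.*

*Proof.* The online outputs up to time $1$ have the same law in both cases. Thus $\mathbb E[\hat f_1(0)\mid\mathcal D]$ is the same function of $\mathcal D$. The event $\beta\le\gamma$ forces this function to be positive under $H^+$ and negative under $H^-$. The two laws of $\mathcal D$ must therefore have total variation distance at least $1/3$.

By the chain rule, their Kullback–Leibler divergence is
$$
\tfrac12\,\mathbb E_+\sum_{k=1}^N\big\|\big((H^+-H^-)u\big)(k-1)\big\|^2\le2\epsilon^2dN .
$$
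Pinsker's inequality bounds the total variation distance by $\epsilon\sqrt{dN}$. ∎

Fix $\alpha>0$ and $0<\eta<1/10$. For a large parameter $\Delta$, put
$$
\omega=\pi\alpha/\Delta,\qquad A_j=\{e^{i\theta}:|\theta|\le(1-j\eta)\omega\},\quad j=0,1,2,3 .
$$
Then $|A_j|=(1-j\eta)\alpha/\Delta$. Asymptotic notation in Appendices B and C refers to $\Delta\to\infty$ with $\alpha,\eta$ fixed.

**Lemma 3.** *For large $\Delta$ the following real polynomials exist.*

*(a) An admissible $h$ of degree $O(\Delta^2)$ with $\|h\|_\infty\le e^{\alpha+\eta}$ and $|h|\le e^{-(1-\eta)\Delta}$ on $A_1$.*

*(b) An odd $X$ of degree $O(\Delta^2)$ with $\|X\|_\infty\le1$. On the unit circle, $|X(z)|\ge1-3e^{-\Delta}$ if $z^2\in A_3$, and $|X(z)|\le e^{-\Delta}$ if $z^2\notin A_1$.*

*(c) An admissible $B$, depending only on $\eta$, with $\log\|B\|_\infty\le1$ and*
$$
\max_\pm\log|B(\pm\zeta)|\ge|\zeta|^2-\eta\qquad(|\zeta|\le1).
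$$

*Proof.* (a) Let $v$ be the Fejér mean of $\Delta\mathbf 1_{A_0}$ of order $k=\lceil2\pi/(\eta^2\omega)\rceil=O(\Delta)$. It is even and nonnegative, with mean $\alpha$. The Fejér kernel has mass at most $\pi/(k\eta\omega)\le\eta/2$ outside $[-\eta\omega,\eta\omega]$. Hence $v\ge(1-\eta/2)\Delta$ on $A_1$.

Let $F(z)=2\sum_{j=1}^{k-1}\hat v_jz^j$, where $\hat v_j$ are the Fourier coefficients of $v$. Then $\operatorname{Re}F=v-\alpha$ on the circle, and $|F|\le R:=2\alpha k$ on the disc. Set
$$
h=\sum_{j<q}\frac{(-F)^j}{j!},\qquad q=\lceil10R\rceil .
$$
This polynomial has degree $O(\Delta^2)$. On the closed disc,
$$
|he^F-1|\le e^{2R}R^q/q!\le e^{2R}(e/10)^{10R}=o(1).
$$
So $h$ is admissible, and $\log|h|=\alpha-v+o(1)$ uniformly on the circle. This gives both bounds.

(b) Convolve $\mathbf 1_{A_2}$ with the wrapped Gaussian of standard deviation $\sigma=\eta\omega/(2\sqrt\Delta)$. The result lies in $[0,1]$. It is within $2e^{-2\Delta}$ of $1$ on $A_3$, and within $2e^{-2\Delta}$ of $0$ off $A_1$.

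Its $j$th Fourier coefficient has modulus at most $e^{-j^2\sigma^2/2}$. Truncate at $K=\lceil2\sqrt\Delta/\sigma\rceil=O(\Delta^2)$ to obtain a real Laurent polynomial $\chi$. The uniform truncation error is at most $2e^{-2\Delta}/(K\sigma^2)=O(\Delta e^{-2\Delta})$. Take $X(z)=(1-e^{-\Delta})z^{2K+1}\chi(z^2)$.

(c) Let $\rho=\sqrt{1-\eta/2}$ and $\psi(\zeta)=2\rho\zeta/(1+\rho\zeta)$. On the closed disc,
$$
\operatorname{Re}\psi(\zeta)=1-\frac{1-\rho^2|\zeta|^2}{|1+\rho\zeta|^2}<1 .
$$
If $\operatorname{Re}\zeta\ge0$, this expression is at least $\rho^2|\zeta|^2\ge|\zeta|^2-\eta/2$. The Taylor series of $e^\psi$ converges uniformly on the closed disc. Take for $B$ a sufficiently long partial sum. ∎

## Appendix C. Proof of the lower bounds in Theorem 1

Since $\gamma<\gamma_0$, we can choose $\alpha$ and $\eta$ such that
$$
\alpha+\eta<\log\kappa,\qquad b:=\sqrt{1-e^{-2(1-7\eta)\alpha}}>\gamma .
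$$
In parts (i) and (ii), put $\epsilon=e^{-\eta\Delta}$ and take $h,X,B$ from Lemma 3.

We use the Fejér–Riesz theorem. A strictly positive even trigonometric polynomial equals $|W|^2$ for a real polynomial $W$ with no zeros in the closed disc and $w:=W(0)>0$. Moreover, $\log w=\int\log|W|$. A bar denotes conjugation on the circle, which turns a real causal series into a signal supported on $k\le0$.

**Part (i).** Let $n=\lfloor(1-2\eta)\Delta\rfloor$ and
$$
H^\pm(z)=h(z^2)\,B(\pm X(z))^n .
$$
These polynomials are admissible, have degree $O(\Delta^3)$, and satisfy $H^-(z)=H^+(-z)$.

If $z^2\in A_1$, then $|H^\pm|\le e^{-(1-\eta)\Delta+n}\le\epsilon$. Elsewhere on the circle, $B(\pm X)^n=1+O(\Delta e^{-\Delta})$. Hence $\|H^\pm\|_\infty\le\kappa$ and $\|H^+-H^-\|_\infty\le2\epsilon$ for large $\Delta$.

Let $|W|^2=(|H^+|^2+|H^-|^2)/2$. Since $\int\log|h(z^2)|=0$,
$$
\log w=\int\frac12\log\frac{|B(X)|^{2n}+|B(-X)|^{2n}}2 .
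$$
The integrand is at least $n(|X|^2-\eta)-1$ when $z^2\in A_1$, and is uniformly $o(1)$ elsewhere. Therefore, for large $\Delta$,
$$
\log w\ge n|A_3|-n\eta|A_1|-o(1)\ge(1-7\eta)\alpha .
$$

Define
$$
f^\pm=\pm\Big(1-\frac{\overline{H^\pm}}{w\overline W}\Big).
$$
Then $H^+f^+-H^-f^-=H^++H^--2W/w$, which is a polynomial with zero constant term. Also $f^\pm(0)=\pm(1-w^{-2})$.

The two integrals $\int|H^\pm/W|^2$ sum to $2$, and they are equal by the symmetry $z\mapsto-z$. Thus $\|f^\pm\|_2^2=1-2w^{-2}+w^{-2}=1-w^{-2}$. After normalization to unit energy, the values at time $0$ are $\pm\sqrt{1-w^{-2}}$, of modulus at least $b$.

Take $\Delta=cp^{1/3}$ with $c$ small enough that $H^\pm\in\mathcal H_p$. Lemma 2 gives $N^*\ge e^{2\eta\Delta}/9$.

**Part (ii).** Take $\Delta=cp^{1/2}$ with $c$ small enough that $\deg h<p$, and put
$$
H^\pm=\operatorname{diag}\Big(\begin{bmatrix}h&\pm\epsilon z\\0&1\end{bmatrix},I_{d-2}\Big).
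$$
Both plants have determinant $h$ and gain at most $e^{\alpha+\eta}+\epsilon\le\kappa$. So they lie in $\mathcal H_p$, at distance $2\epsilon$.

Let $|W|^2=|h|^2+\epsilon^2$. Since $\int\log|h|=0$,
$$
\log w\ge\int(\log\epsilon-\log|h|)_+\ge(1-2\eta)\Delta|A_1|\ge(1-3\eta)\alpha .
$$
Define
$$
f_1=1-\frac{\bar h}{w\overline W},\qquad f_2=-\frac{\epsilon\bar z}{w\overline W}.
$$
Direct calculation gives
$$
hf_1+\epsilon zf_2=h-W/w,\qquad f_1(0)=\|f_1\|_2^2+\|f_2\|_2^2=1-w^{-2}. \tag{7}
$$
The polynomial $h-W/w$ has zero constant term. Lemma 2 therefore applies to $f^\pm=(\pm f_1,f_2,0,\ldots,0)^{\mathrm T}/\sqrt{1-w^{-2}}$ and gives $N^*\ge e^{2\eta\Delta}/(9d)$.

**Part (iii).** Choose $\rho$ with $1/\kappa<\rho<\sqrt{1-\gamma^2}$, and let
$$
g(z)=(1-z/\rho)\sum_{j=0}^{p-2}(\rho z)^j .
$$
Since $|\rho-z|=|1-\rho z|$ on the circle, $\|g\|_\infty\le(1+\rho^{p-1})/\rho<\kappa$ for large $p$.

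Let $\mathbf e_1$ be the first unit vector of $\mathbb R^d$. Form $H^\pm$ by stacking $\operatorname{diag}(g,I_{d-1})$, the row $\pm\epsilon z\,\mathbf e_1^{\mathrm T}$, and $n_y-d-1$ zero rows. These plants lie in $\mathcal H_p$ for every sufficiently small $\epsilon>0$. Their transfer matrices $\lambda^{-1}H^\pm(1/\lambda)$ have left inverses that are polynomial in $\lambda$, so they have no transmission zeros.

The faults $f^\pm=\pm\sqrt{1-\rho^2}\,(1-\rho/z)^{-1}\mathbf e_1$ have unit energy and satisfy $\pm f_1^\pm(0)>\gamma$. The only nonzero entry of $H^+f^+-H^-f^-$ is a multiple of the polynomial $zg(z)/(z-\rho)$. Lemma 2 applies, and letting $\epsilon\to0$ gives $N^*=\infty$. ∎

## Appendix D. Lemmas for Theorems 2 and 3

We use the spectral factorization theorem [17]. A continuous positive definite matrix function $S$ on the circle can be written as $S=WW^*$, with $W$ and $W^{-1}$ bounded and analytic in the disc, and $\log|\det W(0)|^2=\int\log\det S$.

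The next lemma is a Wiener filter calculation for a dominating spectrum, in the spirit of minimax robust filtering [18].

**Lemma 4.** *Let $G=(W(0)^*)^{-1}W^{-1}$. If a square polynomial $H$ satisfies $H(0)=I$ and $HH^*\le S$ on the circle, then*
$$
\|GH-I\|_2^2\le\int\log\det S,\qquad \|G\|_\infty^2\le\|S^{-1}\|_\infty .
$$

*Proof.* Put $V=(W(0)W(0)^*)^{-1}$. Then $\int GH=V$ and $GHH^*G^*\le V$, so
$$
0\le\int(GH-I)(GH-I)^*\le I-V .
$$
The first claim follows from $\operatorname{tr}(I-V)\le-\log\det V$. The second follows from $V\le I$. ∎

For real $H$, replacing the coefficients of $G$ by their real parts preserves both bounds.

In the rest of this appendix, $h$ is any admissible polynomial with $\deg h\le p$ and $\|h\|_\infty\le\kappa$. Constants depend only on $\kappa$. Put
$$
a=1+\log\kappa,\qquad v(\theta,s)=a-\log|h(e^{-s+i\theta})|,\qquad v_s=v(\cdot,s).
$$
The function $v$ is positive, bounded and harmonic on the half-plane $s\ge0$. The Poisson formula gives
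$$
\int v_s=a,\qquad |\nabla v|\le v/s,\qquad v_s\le3a/s\ \ \text{for }0<s\le1. \tag{8}
$$
Each zero $\lambda$ of $h$ contributes $\operatorname{Re}\frac z{z-\lambda}\le\frac12$ to $\partial_sv$, where $z=e^{-s+i\theta}$. This is the classical observation behind the Erdős–Lax inequality, and it gives
$$
\partial_sv\le p/2 . \tag{9}
$$

**Lemma 5.** *For every $t>0$, $\|v_0-v_t\|_2\le13\sqrt{apt}$.*

*Proof.* We first define a local scale. By (9), the function $s\mapsto v(\theta,s)-ps$ has derivative at most $-p/2$. It has a unique zero $T(\theta)>0$, and $pT(\theta)\le2v_0(\theta)$. Thus
$$
p\int T\le2a. \tag{10}
$$
For $s\ge T(\theta)$ we have $v\le ps$, so $|\nabla v|\le p$ by (8). Implicit differentiation gives $|T'|\le2$.

Let $\nu=p/2-\partial_sv$. This function is nonnegative, bounded and harmonic, and $\nu\le3p/2$ for $s\ge T(\theta)$. The half-plane Poisson kernel at height $T$ is at least $4/(5\pi T)$ on $[-T/2,T/2]$. Hence
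$$
\int_{|x|\le T(\theta)/2}\nu(\theta+x,t)\,dx\le\frac{5\pi}4T(\theta)\,\nu(\theta,t+T(\theta))\le6pT(\theta).
$$

Now write $T(\vartheta)=2\int_{\mathbb R}\mathbf 1\{4|x|\le T(\vartheta)\}\,dx$ in the mean of $T(\vartheta)\nu(\vartheta,t)$, and substitute $\vartheta=\theta+x$. Since $|T'|\le2$, the condition $4|x|\le T(\theta+x)$ implies $|x|\le T(\theta)/2$. Periodicity and the last display give
$$
\int T\,\nu(\cdot,t)\le12p\int T. \tag{11}
$$

We next bound $(\partial_sv)^2$ at height $t$. Where $T\le t$, it is at most $pv_t/t$, because $|\nabla v|\le\min(p,v_t/t)$. Where $T>t$, we use that $s\nu(\theta,s)$ is nondecreasing in $s$, which follows from $|\nabla\nu|\le\nu/s$. This gives $\nu(\theta,t)\le3pT/(2t)$, and so
$$
(\partial_sv)^2\le\nu^2+\frac{p^2}4\le\frac{3p}{2t}\,T\nu+\frac{p^2T}{4t}.
$$
By (8), (10) and (11),
$$
\int\big(\partial_sv(\cdot,t)\big)^2\le\frac{ap}t+\frac{73p^2}{4t}\int T\le\frac{40ap}t .
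$$
Minkowski's inequality yields $\|v_0-v_t\|_2\le\int_0^t\sqrt{40ap/s}\,ds\le13\sqrt{apt}$. ∎

**Lemma 6.** *(a) For $\ell\ge1$,*
$$
\int\log(|h|^2+e^{-4\ell})\le Cp^{1/2}/\ell .
$$
*(b) Let $\ell\ge\max(6a,p^{1/3})$. Let $\mathcal C$ be a nonempty set of admissible polynomials $g$ with $\deg g\le p$, $\|g\|_\infty\le\kappa$ and $\|g-h\|_\infty\le e^{-2\ell}$. Then*
$$
\int\log\sup_{g\in\mathcal C}|g|\le Cp^{1/3}/\ell .
$$

*Proof.* (a) Take $t=p^{-1/2}$. By (8), $\|v_t\|_2^2\le3a^2p^{1/2}$. Lemma 5 then gives $\|v_0\|_2^2\le Cp^{1/2}$. Since $\int\log|h|=0$,
$$
\int\log\max(|h|,e^{-\ell})\le\int(v_0-\ell)_+\le\frac{\|v_0\|_2^2}{4\ell}.
$$
The claim follows from $|h|^2+e^{-4\ell}\le(1+e^{-2\ell})\max(|h|,e^{-\ell})^2$.

(b) Fix $g\in\mathcal C$, and define $\tilde v$ from $g$ as $v$ was defined from $h$.

*Step 1: the low Fourier coefficients nearly agree.* At height $s_0=3a/\ell$, (8) gives $|h|\ge e^{-\ell}$. Hence $|g/h-1|\le e^{-\ell}$ there, and $|\tilde v_{s_0}-v_{s_0}|\le2e^{-\ell}$. Passing from height $s_0$ to height $0$ multiplies the $j$th Fourier coefficient by $e^{|j|s_0}$. Therefore the coefficients of $\tilde v_0-v_0$ with $|j|\le K:=\lfloor\ell^2/(6a)\rfloor$ have modulus at most $2e^{-\ell/2}$.

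*Step 2: comparison close to the circle.* Let $t>0$ and $r=e^{-t}$, and let $P(\theta)=(1-r^2)/|1-re^{i\theta}|^2$ be the Poisson kernel. The function
$$
Q(\theta)=(1-r^2)\Big|\sum_{j=0}^{K-1}r^je^{ij\theta}\Big|^2
$$
is a nonnegative trigonometric polynomial of degree $K-1$ with mean at most one. It satisfies $(1-r^K)^2P\le Q\le(1+r^K)^2P$. By Step 1 and the positivity of $v_0$ and $\tilde v_0$,
$$
(1+r^K)^2\tilde v_t\ge Q*\tilde v_0\ge Q*v_0-4Ke^{-\ell/2}\ge(1-r^K)^2v_t-4Ke^{-\ell/2}.
$$
It follows that $\tilde v_t\ge(1-4r^K)v_t-4Ke^{-\ell/2}$. Inequality (9) for $g$ gives $\tilde v_0\ge\tilde v_t-pt/2$. Thus, on the circle,
$$
\log|g/h|\le(v_0-v_t)+\frac{pt}2+4e^{-Kt}v_t+4Ke^{-\ell/2}. \tag{12}
$$
The right-hand side does not depend on $g$.

*Step 3: integration.* The set $E=\{|h|<e^{-\ell}\}$ has measure at most $a/\ell$, by (8). Off $E$ we have $\log|g/h|\le e^{-\ell}$ for every $g\in\mathcal C$. On $E$ we use (12), the Cauchy–Schwarz inequality and Lemma 5. Since $\int\log|h|=0$,
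$$
\int\log\sup_{g\in\mathcal C}|g|\le13a\sqrt{\frac{pt}\ell}+\frac{apt}{2\ell}+4ae^{-Kt}+4Ke^{-\ell/2}+e^{-\ell}.
$$
Take $t=1/(\ell p^{1/3})$, and write $\xi=p^{1/3}/\ell\le1$. Then $pt/\ell=\xi^2$ and $Kt\ge1/(12a\xi)$. The first three terms are $O(\xi)$. The last two are $O(1/\ell)$, which is also $O(\xi)$. ∎

## Appendix E. Proof of Theorem 2

By (3), $\|\hat\Upsilon-\Upsilon\|$ and $\|\hat T^y\|$ are at most $N^{-1/4}$. Also, the squared singular values of $\mathbf Z^{\mathrm T}(\mathbf Z\mathbf Z^{\mathrm T})^{-1}$ lie between $c/N$ and $C/N$.

In each inner sum defining $P_\Upsilon$ and $P_z$, different $x_j$ multiply disjoint sets of columns of this matrix. Each $x_j$ occurs with a nonzero block for at least one and at most $p+1$ values of $j'$. Consequently, for every $L$,
$$
\frac cN I\le P_\Upsilon\le\frac{Cp}N I,\qquad P_z\le\frac{Cp}N I. \tag{13}
$$

**Part (i).** Put $\delta=N^{-1/4}$. Fix a finite $\delta$-net of $\mathcal H_p$ in $\|\cdot\|_\infty$, consisting of members of $\mathcal H_p$. For each net point $\tilde H$, let $S=\tilde H\tilde H^*+\delta I$. Then $\det S\le|\det\tilde H|^2+C\delta$.

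The polynomial $\det\tilde H$ is admissible, has degree at most $dp$, and is bounded by $\kappa^d$. Lemma 6(a), applied with these parameters and $e^{-4\ell}=C\delta$, gives
$$
\int\log\det S\le Cp^{1/2}/\log N .
$$
This is at most $(\gamma/8)^2$ if the constant in the hypothesis on $N$ is large enough. Apply Lemma 4 and truncate the finitely many resulting filters to a common length $L_0$. For each net point we obtain a real filter $G$ with
$$
\|G\tilde H-I\|_2\le\gamma/4,\qquad \|G\|_2\le\sqrt d\,N^{1/8}.
$$

Choose a net point within $\delta$ of the true plant. Let $\mathcal G_*$ be the coefficient matrix of its filter, padded with zeros to length $L$. Then
$$
\|\mathcal G_*\hat\Upsilon-\mathcal I\|\le\gamma/4+2\sqrt d\,N^{-1/8}.
$$
By (13), the terms containing $P_\Upsilon$ and $P_z$ in (5) and (6) are $O(pN^{-3/4})$ at $\mathcal G_*$. So $\mathcal G_*$ is feasible for large $p$.

The minimizer $\mathcal G$ therefore satisfies $\|\mathcal G\|_F\le\sqrt d\,N^{1/8}$. Using (5) and $\|\Upsilon\|\le\kappa$, we get, for large $p$,
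$$
\beta=\|\mathcal G(I-\hat T^y)\Upsilon-\mathcal I\|\le\gamma/2+(1+\kappa)\sqrt d\,N^{-1/8}\le\gamma .
$$

**Part (ii).** Take $h,\epsilon,w,f_1,f_2$ from part (ii) of Appendix C. These are scalar objects and are also defined when $d=1$. Let
$$
H=\operatorname{diag}(h,I_{d-1}),\qquad f=f_1\mathbf e_1/\sqrt{1-w^{-2}} .
$$
By (7), this fault has energy at most one, and its first component at time $0$ is at least $b>\gamma$. Also by (7), its noise-free output up to time $1$ has norm at most $\epsilon$.

If $\mathcal G$ satisfies (5) with $\gamma_f\le1$, then (13) gives $\|\mathcal G\|\le C\sqrt N$. The mean of the estimate (4) thus has norm at most $C\sqrt N\epsilon$. For $N\le1/\epsilon=\exp(cp^{1/2})$ and large $p$,
$$
\beta\ge b-C\sqrt\epsilon>\gamma .
$$
The same fault shows that every linear filter with $\beta\le\gamma$ on this plant has $\|G\|_2\ge(b-\gamma)/\epsilon$, as stated in Remark 2. ∎

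## Appendix F. Proof of Theorem 3

By (3), the true plant $H$ belongs to the set $\mathcal C$ of Algorithm 1. Every $g\in\mathcal C$ therefore satisfies $\|g-H\|_\infty\le2N^{-1/4}=:e^{-2\ell}$. For large $p$,
$$
\ell\ge\tfrac1{10}\log N\ge\max(6a,p^{1/3}).
$$

The set $\mathcal C$ is a bounded family of real polynomials of bounded degree, so $S=\sup_{g\in\mathcal C}|g|^2$ is continuous and even on the circle. Moreover, $S\ge|H|^2>0$. Lemmas 4 and 6(b) give
$$
\Big\|\frac H{W(0)W}-1\Big\|_2^2\le\int\log S\le C\,\frac{p^{1/3}}{\log N}.
$$
The truncation in Step 4 of Algorithm 1 increases this norm by at most $\kappa/N$. The theorem now follows from (2). ∎
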